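\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1.4in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Robustness of Nearest Neighbors\\ to Adversarial Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Jha and Chaudhuri showed that for large $k$, the $k$-nearest neighbor classifier inherits the robustness of the Bayes Optimal classifier in the interiors of the two classes. Their proof has two stages, as do later analyses: a Vapnik--Chervonenkis inequality bounds the distance to the $k$-th neighbor at all inputs, and a second uniform bound controls the labels. We give a one-stage proof that never estimates this distance. It uses a single union bound and quotes only Chernoff's inequality. It recovers the full theorem, including the bound on astuteness, for every data distribution and under weaker conditions on the parameters.
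\end{abstract}

\section{Introduction}

A classifier facing an adversary must give the right answer at a test input and at every small perturbation of it. A proof of robustness therefore has to handle infinitely many inputs at once, including inputs chosen after the training set has been seen.

For $k$-nearest neighbors, this was done by Wang, Jha and Chaudhuri~\cite{WJC}. Their main result (Theorem 3.3, with a detailed version in Theorem A.4) concerns $n$ training points in $\R^d$ and a margin $\Delta$. It says that if $k$ is at least of order $\sqrt{dn\log n}/\Delta$, then with high probability the classifier is robust throughout the interior of the region where the label probability is more than $\Delta$ away from $1/2$. The proof studies the random ball that reaches from an input to its $k$-th neighbor. It bounds the radius and mass of all such balls, bounds the label sums in all of them, and then balances the error terms.

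This work proves the theorem without that ball. We start from a property of majority votes: if \emph{some} initial part of the neighbor list, of any length, has more than $k/2$ correct labels and fewer than $k/2$ wrong ones, then the vote of the first $k$ is correct. We may therefore cut the list wherever it is convenient.

To choose the cut, we hide each training point among $k-1$ fresh points, and cut at a fixed rank in the enlarged sample. Given the enlarged sample, there are at most $n^{4d}$ possible cuts, and each label count is a sum of independent indicators. One union bound covers them all. We need to locate the cut only at a single input where the classifier is supposed to fail, and a binomial estimate does this.

We do not revisit the separate results of~\cite{WJC} on constant $k$ and on a modified $1$-nearest neighbor rule.

\subsection{Related Work}

\subsubsection{Related Work on Adversarial Examples}

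The proof in~\cite{WJC} applies the relative Vapnik--Chervonenkis (VC) inequality, in the form given in~\cite{CD10}, both to balls and to labeled balls. Bhattacharjee and Chaudhuri~\cite{BC20,BC21} later studied the robustness of general non-parametric methods as $n\to\infty$. For their notion of neighborhood consistency, \cite{BC21} shows that $k=\omega(\log n)$ with $k/n\to0$ suffices, and that $k=O(\log n)$ does not. Thus it is already known that $k$ can be nearly logarithmic. Our contribution is the proof.

\subsubsection{Related Work on Nearest Neighbors}

Probability radii and class interiors come from the analysis of accuracy in~\cite{CD14}. The shortest earlier route to a uniform guarantee that we know of is the one followed by Jiang~\cite{Jiang} for regression, and also in~\cite{BC21}. It first bounds all $k$-th neighbor distances by the relative VC inequality. It then counts the possible neighbor sets and takes a union bound for their labels. We keep a count and a union bound of this kind, and dispense with the first stage. An adaptive rule is analyzed through VC bounds in~\cite{BDFM}. A covering argument can also carry out the first stage, but it assumes a lower bound on the mass of small balls~\cite{KXS}.

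Our lemma on votes is a form of the classical observation that a vote among $2\ell-1$ neighbors is won by the class whose $\ell$-th closest point is nearer; see Fukunaga~\cite[Chapter 7]{Fukunaga}. Counting distance rankings by means of bisecting hyperplanes is also standard~\cite[Chapter 12]{BD}.

\subsubsection{Other Related Work}

The use of fresh ``ghost'' points is due to Vapnik and Chervonenkis~\cite{VC}. Devroye~\cite{Devroye} used many more ghosts than training points, and Catoni~\cite{Catoni} arranged them in one block per training point, as we do. Portier~\cite{Portier} recently gave an elementary proof of the relative VC inequality itself. These works use ghosts to compare empirical frequencies with probabilities over a class of sets. We apply them directly to the vote, and need no such comparison.

\section{The Setting and Definitions}

\subsection{The Basic Setup}

Instances lie in a Borel set $\calX\subseteq\R^d$ with the Euclidean distance, and labels lie in $\{0,1\}$. The data distribution $D$ has marginal $\mu$ on $\calX$, and $\eta(x)=\Pr(Y=1\mid X=x)$ is a fixed measurable function on $\calX$. We assume neither a density for $\mu$ nor continuity of $\eta$. Closed and open balls in $\calX$ are written $B(x,r)$ and $B^o(x,r)$. Logarithms are natural.

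\subsection{Robustness and Astuteness}

Both notions are taken from~\cite{WJC}.

\begin{definition}[Robustness Radius]
For a classifier $f$ and $x\in\calX$, let
\[ \rho(f,x)=\inf\{\|x-x'\| : x'\in\calX,\ f(x')\ne f(x)\}, \]
with $\inf\emptyset=\infty$. Thus $\rho(f,x)\ge r$ exactly when $f$ is constant on $B^o(x,r)$.
\end{definition}

\begin{definition}[Astuteness]
The astuteness of $f$ at radius $r$ is
\[ \Pr_{(X,Y)\sim D}\big(\rho(f,X)\ge r,\ f(X)=Y\big). \]
\end{definition}

\subsection{Nearest Neighbor and Bayes Optimal Classifiers}

The training set $S_n=((X_1,Y_1),\dots,(X_n,Y_n))$ consists of independent draws from $D$. The \emph{ranking} of a list of points from an input $z$ sorts them by distance to $z$, with ties broken by position in the list.\footnote{Breaking ties by independent uniform marks attached to the training points, as in~\cite{CD14}, gives a classifier with the same law: sort the training set by its marks.} For $1\le k\le n$, the classifier $A_k(S_n,z)$ returns the majority label of the first $k$ training points in this ranking, and returns $1$ if the vote is even. The Bayes Optimal classifier returns $1$ exactly when $\eta(z)\ge1/2$.

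\section{Robustness of Nearest Neighbors}
\label{sec:main}

Where should $k$-nearest neighbors agree with the Bayes Optimal classifier? A natural guess is at every input around which the ball of mass $k/n$ has a clear bias toward one label. We show that this holds at all such inputs simultaneously. Robustness is an immediate consequence.

\subsection{Definitions}

The probability radius is $r_p(z)=\inf\{t\ge0:\mu(B(z,t))\ge p\}$, and we read $B(z,\infty)$ as $\calX$. It is nondecreasing in $p$, and continuity of measure gives $\mu(B(z,r_p(z)))\ge p$ for $p\le1$. For a margin $\Delta>0$, put
\[ H_1=\{x:\eta(x)>\tfrac12+\Delta\},\qquad H_0=\{x:\eta(x)<\tfrac12-\Delta\}. \]
The inputs in our guess form the sets
\[ Z_y=\{z\in\calX: B(z,r_{k/n}(z))\subseteq H_y\},\qquad y\in\{0,1\}. \]
The $r$-robust $(p,\Delta)$-strict interiors of~\cite{WJC} are
\begin{align*}
\calX^+_{r,\Delta,p}&=\{x\in\supp(\mu): B(z,r_p(z))\subseteq H_1\text{ for all }z\in B^o(x,r)\},\\
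\calX^-_{r,\Delta,p}&=\{x\in\supp(\mu): B(z,r_p(z))\subseteq H_0\text{ for all }z\in B^o(x,r)\}.
\end{align*}

\subsection{Main Results}

We first state the property of votes on which the argument rests. All proofs are in the Appendix.

\begin{lemma}\label{lem:vote}
Suppose that for some $m$, the $m$ nearest neighbors of $z$ include more than $k/2$ points with label $y$ and fewer than $k/2$ points with label $1-y$. Then $A_k(S_n,z)=y$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $1\le k\le n$, $\Delta>0$ and $0<\delta<1$ satisfy
\begin{equation}\label{eq:k}
k\Delta^2\ \ge\ 48\,d\log n+12\log(4/\delta).
\end{equation}
With probability at least $1-\delta$, the classifier $A_k(S_n,\cdot)$ equals $1$ on all of $Z_1$ and $0$ on all of $Z_0$. On this event, for every $r>0$ and every $p\ge k/n$:
\begin{enumerate}
\item[(i)] its robustness radius is at least $r$ at every $x\in\calX^+_{r,\Delta,p}\cup\calX^-_{r,\Delta,p}$;
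\item[(ii)] its astuteness at radius $r$ is at least
\[ \E\big[\eta(X)\one(X\in\calX^+_{r,\Delta,p})\big]+\E\big[(1-\eta(X))\one(X\in\calX^-_{r,\Delta,p})\big]. \]
\end{enumerate}
\end{theorem}

Both forms of the theorem of Wang, Jha and Chaudhuri follow. Part (a) below is their Theorem 3.3, with $C_1=7$. Part (b) contains their Theorem A.4, which makes particular choices of $a,b\ge0$ and $p\ge k/n$.

\begin{corollary}\label{cor:wjc}
Let $1\le k\le n$, $r,\Delta>0$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Put $L=d\log n+\log(1/\delta)$, and let $C_2\ge0$ be arbitrary. If
\[ k\ge \frac{7\sqrt{nL}}{\Delta}\qquad\text{and}\qquad p\ge\frac kn\Big(1+C_2\sqrt{L/k}\Big), \]
then (i) and (ii) hold with probability at least $1-3\delta$.
\item[(b)] Put $\beta=\sqrt{(4/n)((d+1)\log(2n)+\log(8/\delta))}$, and let $a,b\ge0$. If
\[ \frac kn\ge\frac{2\beta+b+\sqrt{(2\beta+b)^2+2\Delta(2\beta^2+a)}}{\Delta}\qquad\text{and}\qquad p\ge\frac kn, \]
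then (i) and (ii) hold with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\paragraph{Remarks.}
First, Lemma~\ref{lem:vote} shortens the argument even for a reader who is willing to quote VC theory. Suppose for illustration that $\mu$ has a density, and let $z\in Z_y$. The ball $B(z,r_{k/n}(z))$ is not random and has mass exactly $k/n$. In expectation it contains more than $k/2+k\Delta$ labels $y$ and fewer than $k/2-k\Delta$ labels $1-y$. So the lemma applies whenever both counts are within $k\Delta$ of their means. The ordinary additive VC inequality~\cite{VC} ensures this for all balls once $k\Delta$ exceeds a constant multiple of $\sqrt{nL}$, which is the condition of~\cite{WJC}. The proof in the Appendix uses neither this inequality nor a density.

Second, the theorem allows $p=k/n$. The extra term in the condition on $p$ in~\cite{WJC} ensures that every ball of mass $p$ captures $k$ training points. Lemma~\ref{lem:vote} makes this unnecessary, since it allows $m$ to fall on either side of $k$.

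\section{Conclusion}

We have proved the robustness of $k$-nearest neighbors for large $k$ by counting the two labels up to a convenient cut, without locating the $k$-th neighbor. Euclidean geometry enters only through the number of distance rankings, so a natural next step is to apply the argument to other metrics for which this number is small. We have not optimized the constants, and we do not address whether the joint dependence on $d$, $n$ and $\Delta$ in~\eqref{eq:k} is optimal.

\appendix

\section{Proofs from Section~\ref{sec:main}}

The one result we quote is Chernoff's inequality, in the following form.

\begin{theorem}[{see \cite[Theorems 2.1 and 2.8]{JLR}}]\label{thm:chernoff}
Let $N$ be a sum of independent $0/1$ random variables, not necessarily identically distributed. If $\E N\le v$ and $0<t\le v$, then each of $\Pr(N\ge\E N+t)$ and $\Pr(N\le\E N-t)$ is at most $e^{-t^2/(3v)}$.
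\end{theorem}

\subsection{Votes and Rankings}

\begin{proof}(Of Lemma~\ref{lem:vote})
If $m\le k$, the first $k$ neighbors include the first $m$, so more than $k/2$ of them have label $y$. If $m>k$, they are among the first $m$, so fewer than $k/2$ of them have label $1-y$. Either way, $y$ has a strict majority.
\end{proof}

\begin{lemma}\label{lem:rank}
A list $u_1,\dots,u_m\in\R^d$, with repetitions allowed, has at most $m^{2d}$ rankings as $z$ ranges over $\R^d$.
\end{lemma}

\begin{proof}
For $i<j$, the point $u_i$ precedes $u_j$ exactly when $\|z-u_i\|^2-\|z-u_j\|^2\le0$, which is an affine inequality in $z$. Since $\binom m2+1\le m^2$, it suffices to show that $M$ affine inequalities on $\R^d$ have at most $(M+1)^d$ patterns of truth values.

This is clear if $M=0$ or $d=0$. By induction, the patterns of the first $M-1$ inequalities divide $\R^d$ into at most $M^d$ convex sets. The last inequality either is constant, or splits only sets that meet its bounding hyperplane. By induction within that hyperplane, there are at most $M^{d-1}$ such sets. Finally, $M^d+M^{d-1}\le(M+1)^d$.
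\end{proof}

\subsection{Robustness of $k$-Nearest Neighbors}

\begin{proof}(Of Theorem~\ref{thm:main})
We may assume $\Delta<1/2$, as otherwise all the sets in the statement are empty. Then~\eqref{eq:k} gives $k\ge k\Delta\ge6$.

Form an $n\times k$ array $U$ of unlabeled points. Row $i$ holds $X_i$ in a uniformly random column $J_i$, and fresh draws from $\mu$, called \emph{ghosts}, in the other $k-1$ columns. All these choices are independent of one another and of $S_n$. Whatever the $J_i$ are, the entries of $U$ are independent draws from $\mu$. Hence, given $U$, the pairs $(J_i,Y_i)$ are independent across rows, $J_i$ is uniform, and $\Pr(Y_i=1\mid U,J_i)=\eta(U_{iJ_i})$.

List the cells of $U$ row by row, and let $T(z)$ be the set of the first $k(k-3)$ cells in their ranking from $z$. For a set $T$ of cells, let
\[ N_y(T)=\#\{i:(i,J_i)\in T,\ Y_i=y\}, \]
and call $T$ \emph{$y$-pure} if all its entries lie in $H_y$. Let $F$ be the event\footnote{$F$ is Borel: the arrays that have a given ranking from some $z$ form a projection of a $\sigma$-compact set, and so are themselves a $\sigma$-compact set.} that for some $z\in\R^d$ and some $y$, the set $T=T(z)$ is $y$-pure and yet
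\begin{equation}\label{eq:bad}
N_y(T)\le k/2\qquad\text{or}\qquad N_{1-y}(T)\ge k/2.
\end{equation}

\emph{The event $F$ is unlikely.} Condition on $U$. By Lemma~\ref{lem:rank}, the sets $T(z)$ form a fixed family of size at most $(nk)^{2d}\le n^{4d}$, and each is $y$-pure for at most one $y$. For a $y$-pure member $T$, each count in~\eqref{eq:bad} is a sum of independent indicators, one per row. Each cell holds a training point with probability $1/k$, so the two means add up to $k-3$, and
\begin{align*}
\E[N_y(T)\mid U]&\ \ge\ (\tfrac12+\Delta)(k-3)\ \ge\ \tfrac k2+k\Delta-3\ \ge\ \tfrac k2+\tfrac{k\Delta}2,\\
\E[N_{1-y}(T)\mid U]&\ \le\ (\tfrac12-\Delta)(k-3)\ \le\ \tfrac k2-\tfrac{k\Delta}2.
\end{align*}
Theorem~\ref{thm:chernoff} with $v=k$ and $t=k\Delta/2$, a union bound, and~\eqref{eq:k} give
\[ \Pr(F)\ \le\ 2n^{4d}e^{-k\Delta^2/12}\ \le\ \delta/2. \]

\emph{Any error makes $F$ likely.} Now fix instead a training set for which $A_k(S_n,z)\ne y$ for some $y$ and some $z\in Z_y$, and fix one such $z$. The ball $B=B(z,r_{k/n}(z))$ has mass at least $k/n$. The $n(k-1)$ ghosts are independent of $S_n$, so the number of them in $B$ stochastically dominates a binomial variable of mean $k(k-1)$. By Theorem~\ref{thm:chernoff} with $v=k^2$ and $t=2k$, this number is at least $k(k-3)$ with probability at least $1-e^{-4/3}>1/2$.

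When that happens, every entry of $T(z)$ lies in $B\subseteq H_y$, so $T(z)$ is $y$-pure. The training points in $T(z)$ are the $m$ nearest neighbors of $z$ for some $m$, because both rankings break ties between training points by the index $i$. Since $A_k(S_n,z)\ne y$, Lemma~\ref{lem:vote} forces~\eqref{eq:bad}, and $F$ occurs.

Thus every training set that errs somewhere on $Z_0\cup Z_1$ has $\Pr(F\mid S_n)\ge1/2$. By Markov's inequality, the latter event has probability at most $2\Pr(F)\le\delta$. This proves the first claim.

Finally, let $r>0$ and $p\ge k/n$. If $x\in\calX^+_{r,\Delta,p}$, then $B^o(x,r)\subseteq Z_1$, so the classifier equals $1$ on $B^o(x,r)$. Likewise it equals $0$ on $B^o(x,r)$ if $x\in\calX^-_{r,\Delta,p}$. This gives (i). It also shows that the classifier is robust and correct on every test pair in $\calX^+_{r,\Delta,p}\times\{1\}$ or $\calX^-_{r,\Delta,p}\times\{0\}$. Adding the probabilities of these two disjoint sets gives (ii).
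\end{proof}

\begin{proof}(Of Corollary~\ref{cor:wjc})
In both parts $p\ge k/n$, so we only need to check~\eqref{eq:k}. Since $k\le n$, we have $k\Delta^2\ge(k\Delta)^2/n$.

In (a), this gives $k\Delta^2\ge49d\log n+49\log(1/\delta)$. The claim is vacuous unless $\delta<1/3$, and then $12\log(4/\delta)\le36\log(1/\delta)$, so~\eqref{eq:k} holds.

In (b), the hypothesis implies $k\Delta\ge4n\beta$. Hence
\[ k\Delta^2\ \ge\ 16n\beta^2\ =\ 64\big((d+1)\log(2n)+\log(8/\delta)\big), \]
and~\eqref{eq:k} holds again.
\end{proof}

\end{document}
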